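# A short convergence proof for the incremental scaled gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short, self-contained proof of the main theorem of Camellini, Chouzenoux, Franchini, Pesquet and Porta, which establishes the convergence of incremental gradient methods with variable scaling matrices on smooth, possibly non-convex, finite sums. The original proof combines an induction over the inner iterations with a result of Bertsekas and Tsitsiklis, which is itself proved by contradiction. We need neither. The same two quantities that control the decrease of the objective also bound the increments of the squared gradient norm. Unless the objective tends to $-\infty$, these increments are therefore summable, so the gradient norm has a limit, and this limit must be zero. No assumption is added.

**Keywords:** Incremental minimization, Scaled gradient methods, Majorization-minimization, Non-convex optimization

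## 1 Introduction

This work concerns the convergence of incremental gradient methods whose directions are scaled by a matrix that changes from one epoch to the next. Camellini et al. [4] use such a method, with a matrix supplied by the Majorization-Minimization (MM) principle, to train multiclass support vector machines. Their main result [4, Theorem 0.2] says that either the objective values tend to $-\infty$, or they converge and the gradients $\mathbf g_t$ tend to zero.

With step-sizes $\gamma_t$, a descent estimate gives $\sum_t\gamma_t\|\mathbf g_t\|^2<+\infty$ in the second case. On its own, this yields only $\liminf_t\|\mathbf g_t\|=0$, and the delicate point is to obtain the full limit. In [4], this task is passed to [1, Proposition 1], whose proof is a *crossing argument*. One supposes that the limit fails, extracts infinitely many intervals on which $\|\mathbf g_t\|$ travels between two thresholds, and estimates the step-sizes and the displacement on these intervals until a contradiction appears.

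**Contributions.** *(i)* We replace the crossing argument by a one-line inequality, (5) below, which has the same error term as the descent estimate and so needs no further bounds. *(ii)* We replace the induction in [4], with its two recursively defined families of constants, by one linear inequality for the length of an epoch. The resulting proof uses only the descent lemma and the convergence of monotone sequences. *(iii)* We deduce the strictly convex result [4, Theorem 0.3], and we record some weaker assumptions under which the same proof works.

**Related works.** The unscaled case of the theorem is due to Bertsekas and Tsitsiklis [1, Proposition 2]. Orabona [11] shortened their analysis for stochastic gradient descent, and Li and Milzarek [6] gave a general convergence theorem. Both keep the crossing argument, inside an auxiliary result. For shuffling methods, Nguyen et al. [10, Theorem 4] obtain the lower limit only. The closest direct analysis is that of Li, Milzarek and Qiu [7, Lemmas 3.1–3.2 and Proposition 3.3]. It treats unscaled methods with components bounded from below, and it also ends with a crossing argument. For a proximal variant, Mordukhovich and Pérez-Aros [9, Theorem 3.8] show that the products of step lengths and stationarity residuals are summable, and then apply a subsequence lemma to prove that cluster points are stationary. The same products appear in (5).

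The ideas used here have precedents. Proving first that the squared gradient norm converges is the strategy of Bottou [2] and of Bottou, Curtis and Nocedal [3, Corollary 4.12] for stochastic gradients. Those works require higher-order smoothness, which is unavailable in [4], for instance for the squared hinge loss. The continuous analogue is the classical fact that a function tends to zero if it and its derivative are square integrable (see [5]). Bounding the movement within an epoch in terms of itself is done, for sums of squared distances, in [8, Lemma 5] and [7]. Our observation is that, for the incremental method, a Lipschitz gradient already makes the increments of $\|\mathbf g_t\|^2$ summable. We know of no earlier proof of this theorem, or of its unscaled case, along these lines.

Section 2 describes the problem and the algorithm, Section 3 contains the proofs, and Section 4 concludes.

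## 2 Problem formulation

Given differentiable functions $\Phi_1,\dots,\Phi_m:\mathbb R^d\to\mathbb R$, the goal is to

$$
\underset{\boldsymbol\theta\in\mathbb R^d}{\text{minimize}}\quad \Phi(\boldsymbol\theta)=\sum_{i=1}^m\Phi_i(\boldsymbol\theta). \tag{1}
$$

We study the following method, which is Algorithm 3 of [4].

**Algorithm 1 (Incremental scaled gradient method).** Choose $\boldsymbol\theta^{(0)}\in\mathbb R^d$. At each epoch $t\in\mathbb N$, choose a step-size $\gamma_t>0$ and a symmetric positive definite matrix $\mathbf A_t$. Starting from $\boldsymbol\omega^{(t,0)}=\boldsymbol\theta^{(t)}$, compute

$$
\boldsymbol\omega^{(t,i)}=\boldsymbol\omega^{(t,i-1)}-\gamma_t\mathbf A_t^{-1}\nabla\Phi_i(\boldsymbol\omega^{(t,i-1)}),\qquad i=1,\dots,m, \tag{2}
$$

and set $\boldsymbol\theta^{(t+1)}=\boldsymbol\omega^{(t,m)}$.

A function is called $\mu$-Lipschitz differentiable if its gradient is $\mu$-Lipschitz continuous. We recall one standard fact about such functions.

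**Property 1 (Descent lemma).** *If $h:\mathbb R^d\to\mathbb R$ is $\mu$-Lipschitz differentiable, then*

$$
(\forall\, \mathbf x,\mathbf d\in\mathbb R^d)\qquad h(\mathbf x+\mathbf d)-h(\mathbf x)\le\langle\nabla h(\mathbf x),\mathbf d\rangle+\frac\mu2\|\mathbf d\|^2 .
$$

*Proof.* Integrate $\langle\nabla h(\mathbf x+s\mathbf d),\mathbf d\rangle\le\langle\nabla h(\mathbf x),\mathbf d\rangle+\mu s\|\mathbf d\|^2$ over $s\in[0,1]$. □

## 3 Convergence results

### 3.1 The non-convex case

The following statement is [4, Theorem 0.2], with the same assumptions and conclusions.

**Theorem 1.** *Let $(\boldsymbol\theta^{(t)})_{t\in\mathbb N}$ be produced by Algorithm 1, and suppose that:*

*(i) each $\Phi_i$ is $\mu_i$-Lipschitz differentiable, with $\mu_i>0$;*

*(ii) for some constants $C,D>0$,*

$$
(\forall t\in\mathbb N)(\forall i\in\{1,\dots,m\})\qquad \|\nabla\Phi_i(\boldsymbol\omega^{(t,i)})\|\le C+D\|\nabla\Phi(\boldsymbol\omega^{(t,i)})\|;
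$$

*(iii) for some $\chi>0$, every $\mathbf A_t$ has its eigenvalues in $[1/\chi,\chi]$;*

*(iv) $\sum_t\gamma_t=+\infty$ and $\sum_t\gamma_t^2<+\infty$.*

*Then either $\Phi(\boldsymbol\theta^{(t)})\to-\infty$, or $\Phi(\boldsymbol\theta^{(t)})$ has a finite limit and $\nabla\Phi(\boldsymbol\theta^{(t)})\to\mathbf 0$. Moreover, $\nabla\Phi$ vanishes at every cluster point of $(\boldsymbol\theta^{(t)})_{t\in\mathbb N}$.*

*Proof.* Let $\mu=\sum_i\mu_i$, which is a Lipschitz constant for $\nabla\Phi$ and for each $\nabla\Phi_i$. Set

$$
\mathbf g_t=\nabla\Phi(\boldsymbol\theta^{(t)}),\qquad
\mathbf d_t=\boldsymbol\theta^{(t+1)}-\boldsymbol\theta^{(t)},\qquad
\ell_t=\sum_{i=1}^m\|\boldsymbol\omega^{(t,i)}-\boldsymbol\omega^{(t,i-1)}\| .
$$

Any two of the points $\boldsymbol\omega^{(t,0)},\dots,\boldsymbol\omega^{(t,m)}$ are within distance $\ell_t$ of each other. In particular, $\|\mathbf d_t\|\le\ell_t$. Note also that $\mathbf A_t^{-1}$ has its eigenvalues in $[1/\chi,\chi]$, and that $\gamma_t\to0$.

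**Step 1: two inequalities with the same error.** Sum (2) over $i$. Since $\|\nabla\Phi_i(\boldsymbol\omega^{(t,i-1)})-\nabla\Phi_i(\boldsymbol\theta^{(t)})\|\le\mu_i\ell_t$, we obtain

$$
\mathbf d_t=-\gamma_t\mathbf A_t^{-1}\mathbf g_t+\mathbf e_t,\qquad\text{where}\quad\|\mathbf e_t\|\le\chi\mu\gamma_t\ell_t. \tag{3}
$$

Let $E_t=\|\mathbf g_t\|\,\|\mathbf e_t\|+\frac\mu2\|\mathbf d_t\|^2$. Property 1 and (3) give

$$
\Phi(\boldsymbol\theta^{(t+1)})-\Phi(\boldsymbol\theta^{(t)})
\le\langle\mathbf g_t,\mathbf d_t\rangle+\frac\mu2\|\mathbf d_t\|^2
\le-\frac{\gamma_t}{\chi}\|\mathbf g_t\|^2+E_t. \tag{4}
$$

Similarly, the bound $\|\mathbf g_{t+1}-\mathbf g_t\|\le\mu\|\mathbf d_t\|$ and (3) give

$$
\Big|\|\mathbf g_{t+1}\|^2-\|\mathbf g_t\|^2\Big|
\le2\mu\|\mathbf g_t\|\,\|\mathbf d_t\|+\mu^2\|\mathbf d_t\|^2
\le2\mu\big(\chi\gamma_t\|\mathbf g_t\|^2+E_t\big). \tag{5}
$$

**Step 2: the error is small.** By (i) and (ii),

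$$
\|\nabla\Phi_i(\boldsymbol\omega^{(t,i-1)})\|
\le\|\nabla\Phi_i(\boldsymbol\omega^{(t,i)})\|+\mu\ell_t
\le C+D\big(\|\mathbf g_t\|+\mu\ell_t\big)+\mu\ell_t. \tag{6}
$$

Adding the lengths of the $m$ steps (2) therefore yields

$$
\ell_t\le m\chi\gamma_t\big(C+D\|\mathbf g_t\|+(D+1)\mu\ell_t\big).
$$

For large $t$, the coefficient of $\ell_t$ on the right is at most $1/2$, so

$$
\ell_t\le2m\chi\gamma_t\big(C+D\|\mathbf g_t\|\big). \tag{7}
$$

Hence there is a constant $c>0$ such that, for all large $t$,

$$
E_t\le\chi\mu\gamma_t\ell_t\|\mathbf g_t\|+\frac\mu2\ell_t^2
\le c\gamma_t^2\big(1+\|\mathbf g_t\|^2\big)
\le c\gamma_t^2+\frac{\gamma_t}{2\chi}\|\mathbf g_t\|^2. \tag{8}
$$

The last inequality holds as soon as $c\gamma_t\le1/(2\chi)$.

**Step 3: summation.** Let $U_t=\Phi(\boldsymbol\theta^{(t)})+c\sum_{s\ge t}\gamma_s^2$. By (4) and (8), for all large $t$,

$$
U_{t+1}\le U_t-\frac{\gamma_t}{2\chi}\|\mathbf g_t\|^2. \tag{9}
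$$

Thus $U_t$ tends to $-\infty$ or to a finite limit. The same holds for $\Phi(\boldsymbol\theta^{(t)})$, since the difference tends to zero.

Suppose that the limit is finite. Then $\sum_t\gamma_t\|\mathbf g_t\|^2<+\infty$ by (9), and so $\sum_tE_t<+\infty$ by (8). By (5), the sequence $(\|\mathbf g_t\|^2)_{t\in\mathbb N}$ has absolutely summable increments, hence it converges. Its limit is zero, because $\sum_t\gamma_t\|\mathbf g_t\|^2<+\infty$ while $\sum_t\gamma_t=+\infty$.

Finally, if $\bar{\boldsymbol\theta}$ is a cluster point, a subsequence of $\Phi(\boldsymbol\theta^{(t)})$ tends to $\Phi(\bar{\boldsymbol\theta})$. The limit is then finite, so $\mathbf g_t\to\mathbf 0$, and $\nabla\Phi(\bar{\boldsymbol\theta})=\mathbf 0$ by continuity. □

The following remarks are not needed for Theorem 1. They show what else the argument gives.

**Remark 1 (The point at which (ii) is imposed).** In [4], Assumption (ii) is stated at $\boldsymbol\omega^{(t,i)}$ but applied at $\boldsymbol\omega^{(t,i-1)}$. The proof above covers both readings. Indeed, (ii) is used only in (6), where $\boldsymbol\omega^{(t,i)}$ can be replaced by any iterate of epoch $t$ at which the bound on $\nabla\Phi_i$ holds.

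**Remark 2 (Larger step-sizes).** The condition $\sum_t\gamma_t^2<+\infty$ can be weakened to $\sum_t\gamma_t^3<+\infty$, the condition used for unscaled methods in [7, 10]. Only (8) needs to be sharpened. By (3) and (7), there is a constant $c'$ with $\|\mathbf e_t\|^2\le c'\gamma_t^4(1+\|\mathbf g_t\|^2)$ for large $t$. Moreover,

$$
\|\mathbf g_t\|\,\|\mathbf e_t\|\le\frac{\gamma_t}{4\chi}\|\mathbf g_t\|^2+\frac{\chi}{\gamma_t}\|\mathbf e_t\|^2,
\qquad
\frac12\|\mathbf d_t\|^2\le\chi^2\gamma_t^2\|\mathbf g_t\|^2+\|\mathbf e_t\|^2 .
$$

Since $\gamma_t\to0$, it follows that, for large $t$,

$$
E_t\le\Big(\frac1{4\chi}+\mu\chi^2\gamma_t\Big)\gamma_t\|\mathbf g_t\|^2+c'(\chi+\mu\gamma_t)\gamma_t^3\big(1+\|\mathbf g_t\|^2\big)
\le2c'\chi\gamma_t^3+\frac{\gamma_t}{2\chi}\|\mathbf g_t\|^2 .
$$

Step 3 then applies with $2c'\chi\gamma_s^3$ in place of $c\gamma_s^2$.

**Remark 3 (Application to the incremental MM method).** If every $\Phi_i$ is bounded from below, Assumption (ii) follows from the other three. We adapt the argument of [7, Lemmas 3.1–3.2]. Set

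$$
F_t=\Phi(\boldsymbol\theta^{(t)})-\sum_{i=1}^m\inf\Phi_i\ge0,\qquad B_t=\sqrt{2\mu F_t}.
$$

Property 1 with $\mathbf d=-\nabla h(\mathbf x)/\mu$ gives $\|\nabla h(\mathbf x)\|^2\le2\mu\,(h(\mathbf x)-\inf h)$. Hence $\|\mathbf g_t\|\le B_t$, and $\|\nabla\Phi_i(\boldsymbol\omega^{(t,j)})\|\le B_t+\mu\ell_t$ for all $i$ and $j$. As in Step 2, for large $t$ we get $\ell_t\le2m\chi\gamma_tB_t$, and thus $E_t\le c''\gamma_t^2F_t$ for some constant $c''$.

Inequality (4), which does not rely on (ii), now gives $F_{t+1}\le(1+c''\gamma_t^2)F_t$ for large $t$. By (iv), $(F_t)_{t\in\mathbb N}$ is bounded. So is $(B_t+\mu\ell_t)_{t\in\mathbb N}$, which proves (ii).

All the losses and potentials in [4, Tables 2 and 3] are nonnegative. Assumption (ii) is therefore automatic for those objectives, including the squared hinge loss, without assuming that the iterates are bounded.

### 3.2 The strictly convex case

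We now recover [4, Theorem 0.3]. The lower bound on $\Phi$ assumed there can be omitted.

**Theorem 2.** *In the setting of Theorem 1, suppose also that $\Phi$ is strictly convex and that $(\boldsymbol\theta^{(t)})_{t\in\mathbb N}$ is bounded. Then $\Phi$ has a unique minimizer, and the iterates converge to it.*

*Proof.* The sequence has a cluster point, and each cluster point is stationary by Theorem 1. A stationary point of a strictly convex function is its unique minimizer. The sequence is thus bounded with exactly one cluster point, so it converges to that point. □

## 4 Conclusions

We proved the convergence theorem of [4] from two parallel inequalities, (4) and (5), and one bound on their common error. The simplification comes from using (3), in which the leading part of the displacement has size at most $\chi\gamma_t\|\mathbf g_t\|$. The general framework of [1, Proposition 1] retains only a bound of order $\gamma_t(1+\|\mathbf g_t\|)$. Inserted in (5), that bound would leave a term $\gamma_t\|\mathbf g_t\|$, whose summability does not follow from the descent estimate. Working directly with the algorithm avoids this loss, and the crossing argument is no longer needed.

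## Bibliography

[1] D. P. Bertsekas and J. N. Tsitsiklis, *Gradient convergence in gradient methods with errors*, SIAM Journal on Optimization, 10 (2000), pp. 627–642.

[2] L. Bottou, *Online learning and stochastic approximations*, in On-Line Learning in Neural Networks, D. Saad, ed., Cambridge University Press, 1998.

[3] L. Bottou, F. E. Curtis, and J. Nocedal, *Optimization methods for large-scale machine learning*, SIAM Review, 60 (2018), pp. 223–311.

[4] F. Camellini, E. Chouzenoux, G. Franchini, J.-C. Pesquet, and F. Porta, *A Majorization-Minimization approach for multiclass classification in a big data scenario*, preprint, January 2026.

[5] B. Farkas and S.-A. Wegner, *Variations on Barbălat's lemma*, American Mathematical Monthly, 123 (2016). arXiv:1411.1611.

[6] X. Li and A. Milzarek, *A unified convergence theorem for stochastic optimization methods*, in Advances in Neural Information Processing Systems, vol. 35, 2022. arXiv:2206.03907.

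[7] X. Li, A. Milzarek, and J. Qiu, *Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality*, SIAM Journal on Optimization, 33 (2023). arXiv:2110.04926.

[8] K. Mishchenko, A. Khaled, and P. Richtárik, *Random reshuffling: simple analysis with vast improvements*, in Advances in Neural Information Processing Systems, vol. 33, 2020. arXiv:2006.05988.

[9] B. S. Mordukhovich and P. Pérez-Aros, *Inexact proximal random reshuffling in nonconvex optimization*, 2026. arXiv:2611.15916.

[10] L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, and M. van Dijk, *A unified convergence analysis for shuffling-type gradient methods*, Journal of Machine Learning Research, 22 (2021). arXiv:2002.08246.

[11] F. Orabona, *Almost sure convergence of SGD on smooth non-convex functions*, blog post, parameterfree.com, 2020.
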